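# Stochastic bandits with vector losses: The price of square-root regret is a factor $2-1/d$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $K$-armed bandit with $d$ losses, the learner has one regret for each loss, and may wish to keep the largest of them as small as the best mixture of arms would. Shang, Shao and Qian showed that this costs an additive term of order $T^{2/3}$. We ask which *multiple* of the optimum can be guaranteed at the usual additive cost $\sqrt T$. For $K\ge d+4$ the answer is exactly $2-1/d$. An efficient algorithm attains this factor with an additive term $O(\sqrt{KT\log(dT)})$, and every smaller factor costs $\Omega(K^{1/3}T^{2/3})$. More generally, we attach a geometric constant $\kappa$ to every monotone norm. We prove that the minimax regret against $\alpha$ times the optimum is $\widetilde\Theta(\sqrt{KT}+(\kappa-\alpha)_+K^{1/3}T^{2/3})$, uniformly in $\alpha\ge1$. The constant equals $1$ only for weighted $\ell^1$-norms, equals $2/\sqrt3$ for the Euclidean norm in every dimension $d\ge3$, and is largest for the $\ell^\infty$-norm.

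## 1 Introduction

In a multi-armed bandit, a learner repeatedly picks an arm and sees a noisy loss. Often one decision is judged in several ways, as when a policy affects several groups. Shang et al. (2020) model this with vector losses. In each dimension they compare the learner with the best arm for that dimension, and call the difference the *relative loss*. They then minimize the $\ell^\infty$-norm of the cumulative relative loss. If the best mixture of arms has value $v$ per round, they show that $Tv+\widetilde O(T^{2/3})$ is achievable and that the exponent is optimal.

The vector of best losses, known as the *ideal point*, may be determined by arms that are expensive to pull. Table 1 illustrates the resulting difficulty.

| arms | model A | model B |
|---|---|---|
| arm 1 | $(\epsilon,2\epsilon)$ | $(\epsilon,2\epsilon)$ |
| arm 2 | $(2\epsilon,\epsilon)$ | $(2\epsilon,\epsilon)$ |
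| arm 3 | $(0,1)$ | $(\epsilon,1)$ |
| arm 4 | $(1,\epsilon)$ | $(1,0)$ |

*Table 1: Two instances with different ideal points.*

In model A, arms 1 and 2 have relative losses $(\epsilon,\epsilon)$ and $(2\epsilon,0)$. Model B is the mirror image. Telling them apart takes about $\epsilon^{-2}$ pulls of arms 3 and 4, which is not worthwhile when $\epsilon\ll T^{-1/3}$. A learner can instead split its pulls evenly between arms 1 and 2, and pay $3\epsilon/2$ per round in both models.

Here, ignorance of the ideal point costs only a factor $3/2$. This suggests the question of this paper.

> *What is the smallest $\alpha$ for which a learner can guarantee $\alpha Tv+\widetilde O(\sqrt T)$ on every instance?*

A scalar bandit algorithm run on the sum of the losses gives $\alpha=d$. We show that the optimal factor is $2-1/d$.

**Related work.** The closest work is Shang et al. (2020), which treats $\alpha=1$ and the $\ell^\infty$-norm, and names other objectives as a future direction. Minimizing a distance to the ideal point goes back to Yu (1973). If that point were known, our objective would be a known convex function of the average loss, for which $\widetilde O(\sqrt T)$ regret is available (Agrawal and Devanur, 2014; see also Berthet and Perchet, 2017). Pareto regret (Drugan and Nowé, 2013; Guan and Xu, 2026) charges nothing for any Pareto optimal arm, so it does not control all the relative losses together.

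Regret against a multiple of the optimum has been used to handle computational hardness (Kakade et al., 2009) and adversarial vector costs (Kesselheim and Singla, 2020; Kesselheim et al., 2023). The last two works concern absolute costs. Our factor has a purely statistical origin, like the optimal factors in density estimation (Bousquet et al., 2019). We know of no earlier study of it for relative losses.

**Contributions.**

- We define the *offset constant* $\kappa$ of a monotone norm. We show that $\kappa\le2-1/d$, with equality for $\ell^\infty$. We also characterize $\kappa=1$, and compute $\kappa$ for $\ell^2$ when $d\ge3$ and for every $\ell^p$ as $d\to\infty$.
- We prove that any factor $\alpha<\kappa$ forces an additive term of order $(\kappa-\alpha)K^{1/3}T^{2/3}$, and match this up to logarithms.
- We attain the factor $\kappa$ itself with an additive term $\widetilde O(\sqrt{KT})$. For $\ell^\infty$, the algorithm solves $d+1$ linear programs per round. A variant also keeps the guarantee $Tv+\widetilde O(T^{2/3})$.

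**Outline.** Section 2 gives the setting and the main theorem. Section 3 studies the offset constant. Section 4 contains the lower bound, followed by the algorithm and its analysis. Section 5 lists what remains open.

## 2 Problem formulation

There are $K\ge2$ arms, $d\ge2$ losses and a known horizon $T\ge K$. Arm $k$ has an unknown mean $\ell_k\in[0,1]^d$, and $\ell$ is the matrix with these columns. At round $t$ a possibly randomized algorithm pulls an arm $A_t$ and observes a fresh independent sample with mean $\ell_{A_t}$. Each coordinate of the noise is $1$-sub-Gaussian. Our lower bounds use standard Gaussian noise, as do those of Shang et al. (2020).

### 2.1 Some notation

We write $\Sigma_n$ for the probability simplex, $e_i$ for the basis vectors and $\mathbf 1$ for the all-one vector. Inequalities between vectors are coordinatewise.

Throughout, $\|\cdot\|$ is a *monotone* norm on $\mathbb R^d$, meaning that $|x|\le|y|$ implies $\|x\|\le\|y\|$. We normalize it by $\|\mathbf 1\|=1$, so that $\|x\|\le\|x\|_\infty$.

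For a matrix $M$, let $z(M)$ be the vector of its row minima. Thus $z(\ell)$ is the ideal point. For a weight $\omega\in\Sigma_K$, put
$$r(\omega)\triangleq\|\ell\omega-z(\ell)\|,\qquad v\triangleq\min_{\omega\in\Sigma_K} r(\omega)=r(\omega^\star).$$
The cumulative relative loss is $L_T\triangleq\sum_{t\le T}(\ell_{A_t}-z(\ell))$. Finally, let $\Lambda\triangleq\log(2dKT^2)$.

### 2.2 Approximate regret minimization

**Definition 1 ($\alpha$-regret).** For $\alpha\ge1$, the $\alpha$-regret of an algorithm is $\mathbb E\|L_T\|-\alpha Tv$. We write $R^\star_\alpha(K,T)$ for the infimum over algorithms of its supremum over instances.

The case $\alpha=1$ with the $\ell^\infty$-norm is the regret of Shang et al. (2020).

**Motivation.** Suppose that the learner knows the cheap arms, and measures their mixtures from an overestimate of the ideal point. It sees a convex set $P\subset\mathbb R_+^d$. The true relative losses form $P+b$, for an unknown offset $b\ge0$. The learner therefore needs one point of $P$ that is good for every offset.

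**Definition 2 (offset constant).** The offset constant $\kappa$ of $\|\cdot\|$ is the least $\alpha$ such that every nonempty compact convex $P\subset\mathbb R_+^d$ contains a point $x$ with
$$\|x+b\|\le\alpha\|y+b\|\qquad\text{for all }y\in P,\ b\in\mathbb R_+^d. \tag{1}$$

Lemma 4 shows that a least such $\alpha$ exists. Our main result is that this number is the exact threshold for the bandit problem.

**Theorem 3.** *For every monotone norm there are constants $c_1,c_2>0$ such that, for all $T\ge K\ge d+4$ and all $\alpha\ge1$,*
$$c_1\Big(\sqrt{KT}+(\kappa-\alpha)_+K^{1/3}T^{2/3}\Big)\le R^\star_\alpha(K,T)\le c_2\Big(\sqrt{KT\Lambda}+(\kappa-\alpha)_+(K\Lambda)^{1/3}T^{2/3}\Big).$$

The proof is completed in Section 4.3.

## 3 The offset constant

We first reduce Definition 2 to a finite problem. We use Helly's theorem, as in the classical study of Jung's constant (see Bohnenblust, 1938). It says that a family of compact convex sets in $\mathbb R^d$ has a common point if any $d+1$ of them do. We also use the minimax theorem for continuous convex-concave functions on compact convex sets.

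### 3.1 A combinatorial lemma

A *configuration* is a list of $d$ pairs $(y_j,b_j)\in\mathbb R_+^d\times\mathbb R_+^d$ with $m_j\triangleq\|y_j+b_j\|>0$. Its *value* is
$$\Phi\triangleq\min_{\lambda\in\Sigma_d}\max_{j\in[d]}\frac{\|x_\lambda+b_j\|}{m_j},\qquad\text{where } x_\lambda\triangleq\sum_k\lambda_ky_k .$$

**Lemma 4.** *The offset constant is the supremum of $\Phi$ over all configurations, and $1\le\kappa\le2-1/d$.*

*Proof.* Let $\phi$ be the supremum. A configuration of identical pairs shows that $\phi\ge1$.

We next bound $\phi$ from above. By monotonicity,
$$\|x_\lambda+b_j\|\le\|\lambda_jy_j+b_j\|+\sum_{k\ne j}\lambda_k\|y_k\|\le m_j+\sum_{k\ne j}\lambda_km_k .$$
So it suffices to find $\lambda$ with $\sum_{k\ne j}\lambda_km_k\le(1-1/d)m_j$ for all $j$. By the minimax theorem, such a $\lambda$ exists if for each $\pi\in\Sigma_d$ some $k$ satisfies
$$(1-\pi_k)m_k\le(1-1/d)\bar m,\qquad\text{where }\bar m\triangleq\sum_j\pi_jm_j.$$
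If no $k$ did, then all $\pi_k<1$, and convexity of $s\mapsto s/(1-s)$ would give
$$\bar m>(1-1/d)\,\bar m\sum_k\frac{\pi_k}{1-\pi_k}\ge\bar m .$$
This is impossible, so $\phi\le2-1/d$.

Taking $P=\operatorname{conv}\{y_j\}$ shows that any $\alpha$ as in Definition 2 is at least $\phi$. It remains to prove (1) with $\alpha=\phi$. If $0\in P$, take $x=0$. Otherwise consider $P$ together with the compact convex sets
$$S_{y,b}=\{x\in\mathbb R^d:\|x+b\|\le\phi\|y+b\|\},\qquad y\in P,\ b\ge0.$$
Every $S_{y,b}$ contains $0$. Any $d$ of them have a common point in $P$, by the definition of $\phi$. Hence any $d+1$ members of the family meet, and Helly's theorem gives the required $x$. ∎

### 3.2 Values of the constant

**Theorem 5.**

*(a) For the $\ell^\infty$-norm, $\kappa=2-1/d$.*

*(b) We have $\kappa=1$ if and only if the norm is a weighted $\ell^1$-norm.*

*(c) For the $\ell^p$-norm with $1<p<\infty$, we have $\kappa\le\kappa_p$, and $\kappa\to\kappa_p$ as $d\to\infty$, where*
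$$\kappa_p^p\triangleq\sup_{0<q<1,\ s\ge0}\ \frac{q(1-q+s)^p+(1-q)^{p+1}}{qs^p+1-q}. \tag{2}$$

*(d) For the Euclidean norm and every $d\ge3$, $\kappa=2/\sqrt3$.*

*Proof.* (a) Take $y_j=\mathbf 1-e_j$ and $b_j=e_j$. Then $m_j=1$ and $\|x_\lambda+b_j\|_\infty\ge2-\lambda_j$. Some $\lambda_j$ is at most $1/d$, so $\Phi\ge2-1/d$. Lemma 4 gives the reverse inequality.

(b) A weighted $\ell^1$-norm is linear on $\mathbb R^d_+$, so its minimizer over $P$ satisfies (1) with $\alpha=1$.

Conversely, let $\kappa=1$. Suppose that the norm is differentiable at two points $b,b'$ of the open orthant, with gradients $g\ne g'$. Both gradients have dual norm one, so neither is a positive multiple of the other. Hence some $\zeta$ satisfies $g^\top\zeta>0>g'^\top\zeta$.

Split $\zeta=\zeta_+-\zeta_-$ into its positive and negative parts. Let $P$ be the segment from $\epsilon\zeta_-$ to $\epsilon\zeta_+$, and let $x=\epsilon\zeta_-+\epsilon\lambda_\epsilon\zeta$ satisfy (1). Apply (1) to the pairs $(\epsilon\zeta_-,b)$ and $(\epsilon\zeta_+,b')$, and expand as $\epsilon\to0$. This gives
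$$\lambda_\epsilon\, g^\top\zeta\le o(1),\qquad(1-\lambda_\epsilon)\,|g'^\top\zeta|\le o(1),$$
which cannot both hold.

So the gradient is the same vector $g$ at all points of differentiability in the open orthant. These points are dense, and $\|x\|=g^\top x$ at each of them by homogeneity. Thus $\|x\|=g^\top|x|$ everywhere.

Parts (c) and (d) are proved in Appendix A. ∎

### 3.3 A hardest configuration

The lower bound needs an extremal configuration in which extra loss is costly along two different coordinates.

**Lemma 6.** *Let $\kappa>1$. After relabeling the coordinates, there are a configuration with $y_j+b_j\le\mathbf 1$, a weight $\pi\in\Sigma_d$ and a number $\mu\in(0,1]$ such that, with $\bar m=\sum_j\pi_jm_j$,*
$$\sum_j\pi_j\big\|s(x_\lambda+b_j)+f_1e_1+f_2e_2\big\|\ge s\kappa\bar m+\mu(f_1+f_2) \tag{3}$$
*for all $\lambda\in\Sigma_d$ and all $s,f_1,f_2\ge0$.*

*Proof.* We first show that the supremum in Lemma 4 is attained. Choose $B$ with $1+2/B<\kappa$. Scale and reorder a given configuration so that $m_1=\min_jm_j=1$. Replace every pair that has $m_j>B$ by $(y_1,b_1)$.

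The new configuration has a value $\Phi'\le2$, attained at a point $x$ with $\|x\|\le\|x+b_1\|\le2$. For each replaced pair,
$$\|x+b_j\|\le2+m_j\le(1+2/B)m_j.$$
Therefore $\Phi\le\max\{\Phi',1+2/B\}$. The supremum may thus be restricted to the compact set where all $m_j\in[1,B]$, and $\Phi$ is continuous there.

Take a maximizer and scale it so that $y_j+b_j\le\mathbf 1$ for all $j$. The minimax theorem gives a $\pi$ with
$$\sum_j\pi_j\|x_\lambda+b_j\|\ge\kappa\bar m\qquad\text{for all }\lambda.$$
Let $D$ be the nonnegative part of the dual unit ball. For $x\ge0$ we have $\|x\|=\max_{\xi\in D}\xi^\top x$. A second application of the minimax theorem gives $\xi_1,\dots,\xi_d\in D$ with
$$\sum_j\pi_j\xi_j^\top(x_\lambda+b_j)\ge\kappa\bar m\qquad\text{for all }\lambda. \tag{4}$$

We claim that $g=\sum_j\pi_j\xi_j$ has at least two positive coordinates. Otherwise all the $\pi_j\xi_j$ are nonnegative multiples of a single $e_i$. Choose $x_\lambda$ to be the $y_k$ with the smallest $i$-th coordinate. The left side of (4) is then at most $\sum_j\pi_j\xi_j^\top(y_j+b_j)\le\bar m$, contradicting $\kappa>1$.

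Relabel so that $\mu\triangleq\min(g_1,g_2)>0$. Bounding the $j$-th norm in (3) from below by its pairing with $\xi_j$ proves (3). Finally, $\mu\le g^\top\mathbf 1\le1$. ∎

## 4 Regret minimization

We show that no factor below $\kappa$ is compatible with square-root regret. We then give an algorithm that attains $\kappa$.

### 4.1 Worst-case lower bound

**Theorem 7.** *Let $T\ge K\ge d+4$ and $1\le\alpha<\kappa$. Then*
$$R^\star_\alpha(K,T)\ge c\,(\kappa-\alpha)K^{1/3}T^{2/3},$$
*where $c>0$ depends only on the norm.*

We use the standard method of mixing over hypotheses (see Tsybakov, 2009). The offset is hidden in a random pair of costly arms, and the other costly arms move slightly in the opposite direction. The noise then cancels in the averaged log-likelihood, which gives a pathwise bound on the likelihood ratio.

*Proof.* Take the objects of Lemma 6, and put
$$n=\Big\lfloor\frac{K-d}2\Big\rfloor\ge2,\qquad\epsilon=\frac{\mu}{8d}\Big(\frac nT\Big)^{1/3},\qquad S=\kappa\bar m\epsilon T,\qquad\gamma=\frac{d\epsilon^2}n .$$
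Since $\kappa\bar m\le2$, $\mu\le1$ and $n\le T$, we have
$$\epsilon\le\frac18,\qquad\kappa\bar m\epsilon\le\frac\mu4,\qquad\gamma\le\frac12,\qquad\gamma S\le\frac\mu8. \tag{5}$$

*The instances.* There are $K-2n\ge d$ *cheap* arms. Each has a mean of the form $\frac14\mathbf 1+\epsilon y_k$, and every $k\in[d]$ is used. There are also $2n$ *costly* arms, indexed by $(i,a)\in\{1,2\}\times[n]$. In the model $\mathbb P_{j,h}$, where $j\in[d]$ and $h\in[n]$, arm $(i,a)$ has mean
$$\tfrac14\mathbf 1+\tfrac12e_i+\epsilon\sigma_{a,h}b_j,\qquad\sigma_{a,h}=\begin{cases}-1&\text{if }a=h,\\ 1/(n-1)&\text{if }a\ne h.\end{cases}$$
The reference model $\mathbb P_0$ omits the last term. All means lie in $[0,1]^d$, and the noise is $\mathcal N(0,I_d)$.

Under $\mathbb P_{j,h}$ the ideal point is $\frac14\mathbf 1-\epsilon b_j$: no arm goes below it, and each of its coordinates is attained by arm $(1,h)$ or arm $(2,h)$. The cheap arms thus have relative losses $\epsilon(y_k+b_j)$, which gives $v\le\epsilon m_j$. The relative loss of arm $(i,a)$ is at least $\frac12e_i$.

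*The loss.* Fix an algorithm. Let $F_i$ count the pulls of the arms $(i,\cdot)$, and let $F=F_1+F_2$. Let $\lambda\in\Sigma_d$ record the proportions of the $y_k$ among the cheap pulls, chosen arbitrarily if there are none. Under $\mathbb P_{j,h}$,
$$\|L_T\|\ge H_j\triangleq\big\|\epsilon(T-F)(x_\lambda+b_j)+\tfrac12F_1e_1+\tfrac12F_2e_2\big\|.$$
Each $H_j$ is a function of the actions alone. By (3) and (5), on every path,
$$\sum_j\pi_jH_j\ge S+\frac{\mu F}4,\qquad H_j\ge\frac{\mu F}2 . \tag{6}$$
The second inequality uses monotonicity and (3) with $s=0$.

*The likelihood ratio.* Let $\mathbb Q_j=\frac1n\sum_h\mathbb P_{j,h}$. A cheap pull contributes nothing to $\log(d\mathbb P_{j,h}/d\mathbb P_0)$. A pull of $(i,a)$ whose observation differs from its $\mathbb P_0$-mean by $\eta$ contributes
$$\epsilon\sigma_{a,h}b_j^\top\eta-\tfrac12\epsilon^2\sigma_{a,h}^2\,b_j^\top b_j .$$
We have $\sum_h\sigma_{a,h}=0$ and $\frac1n\sum_h\sigma_{a,h}^2=1/(n-1)$. So the average of this contribution over $h$ is at least $-\gamma$, whatever $\eta$ is. By convexity of the exponential, on the history up to any round $t$,
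$$\frac{d\mathbb Q_j}{d\mathbb P_0}\ge\exp\big(-\gamma\cdot\#\{\text{costly pulls up to round }t\}\big). \tag{7}$$

*Conclusion.* Let $M=\lceil4S/\mu\rceil$. By (5), $\gamma M\le1$. Hence, for $0\le f\le M$,
$$Se^{\gamma f}\le S(1+2\gamma f)\le S+\mu f/4. \tag{8}$$
On the event $\{F<M\}$, inequalities (6)–(8) give
$$\sum_j\pi_j\,\mathbb E_{\mathbb Q_j}[H_j;\,F<M]\ge\mathbb E_0\big[(S+\mu F/4)e^{-\gamma F};\,F<M\big]\ge S\,\mathbb P_0(F<M).$$
On the event $\{F\ge M\}$, we have $H_j\ge\mu M/2\ge S+\mu M/4\ge Se^{\gamma M}$. Applying (7) at the round of the $M$-th costly pull gives $\mathbb Q_j(F\ge M)\ge e^{-\gamma M}\mathbb P_0(F\ge M)$. Therefore
$$\mathbb E_{\mathbb Q_j}[H_j;\,F\ge M]\ge S\,\mathbb P_0(F\ge M).$$

Now draw $j\sim\pi$ and $h$ uniformly. By the last two bounds on expectations, the average of $\mathbb E\|L_T\|$ is at least $S=\kappa\bar m\epsilon T$. The average of $Tv$ is at most $\bar m\epsilon T$. So some model has $\alpha$-regret at least $(\kappa-\alpha)\bar m\epsilon T$. The theorem follows because $n\ge K/(d+4)$. ∎

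### 4.2 A minimax game

Definition 2 assumes that the set $P$ is known, whereas the learner knows it only up to confidence widths. We need a weight whose estimation error is controlled by the widths of *the arms it plays*, since those widths shrink. Choosing an action by such a game against all plausible models is in the spirit of Foster et al. (2021). The next lemma shows that this requirement costs nothing in the factor.

Put $\Gamma\triangleq\kappa^2/(\kappa-1)$ if $\kappa>1$, and $\Gamma\triangleq1$ if $\kappa=1$.

**Lemma 8.** *For every $G\in\mathbb R_+^{d\times K}$ and $u\in\mathbb R_+^K$, there is $\omega\in\Sigma_K$ such that*
$$\|G\omega+b\|\le\kappa\big(\|G\rho+b\|-u^\top\rho\big)+\Gamma\,u^\top\omega\qquad\text{for all }\rho\in\Sigma_K,\ b\in\mathbb R^d_+. \tag{9}$$

*Proof.* If $\kappa=1$, the norm is linear on the orthant by Theorem 5(b), and a minimizer of $\|G\rho\|-u^\top\rho$ works. So let $\beta=\kappa-1>0$.

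By compactness of $\Sigma_K$, it suffices to satisfy (9) for finitely many pairs $(\rho_j,b_j)$. Put
$$y_j=G\rho_j,\qquad m_j=\|y_j+b_j\|,\qquad s_j=\frac\kappa\beta\,u^\top\rho_j .$$
For a convex combination $\omega=\sum_k\lambda_k\rho_k$, the required inequalities read
$$\Big\|\sum_k\lambda_ky_k+b_j\Big\|\le\kappa m_j-\beta s_j+\kappa\sum_k\lambda_ks_k\qquad\text{for all }j. \tag{10}$$

*Case 1: $s_j<m_j$ for all $j$.* We shrink each pair in proportion to its uncertainty. Let $\delta_j=s_j/m_j$, and apply (1) to $P=\operatorname{conv}\{(1-\delta_k)y_k\}$. This gives $\lambda$ such that
$$\Big\|\sum_k\lambda_k(1-\delta_k)y_k+(1-\delta_j)b_j\Big\|\le\kappa(m_j-s_j)\qquad\text{for all }j.$$
Undoing the shrinking adds the vector $\delta_jb_j+\sum_k\lambda_k\delta_ky_k$, whose norm is at most $s_j+\sum_k\lambda_ks_k$. This proves (10).

*Case 2: $s_j\ge m_j$ for some $j$.* Among these indices, let $h$ have the largest $s_h$, and take $\lambda=e_h$. Every $j$ then satisfies $s_j\le m_j+s_h$. Hence the right side of (10) is at least
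$$m_j+s_h\ge m_j+m_h\ge\|y_h+b_j\|.$$
This proves (10) in the second case. ∎

We call the resulting algorithm Offset Game (OG). Let $N_{t,k}$ be the number of pulls of arm $k$ before round $t$. Let $\hat\ell_{t,k}$ be its empirical mean clipped to $[0,1]^d$, taken to be zero if $N_{t,k}=0$.

> **Algorithm 1 (OG).** For $t=1,\dots,T$:
>
> 1. Set $u_{t,k}=2\min\{1,\sqrt{2\Lambda/N_{t,k}}\}$ for each $k\in[K]$.
> 2. Let $U_t$ be the matrix with columns $\hat\ell_{t,k}+\frac12u_{t,k}\mathbf 1$, and set $G_t=U_t-z(U_t)\mathbf 1^\top$.
> 3. Find $\omega_t$ satisfying (9) for $(G_t,u_t)$.
> 4. Pull $A_t\sim\omega_t$.

**Computation for the $\ell^\infty$-norm.** For $y\ge0$,
$$\min_{b\ge0}\{\kappa\|y+b\|_\infty-b_i\}=y_i+(\kappa-1)\|y\|_\infty .$$
Indeed, $\kappa\|y+b\|_\infty\ge(\kappa-1)\|y\|_\infty+y_i+b_i$, with equality at $b=(\|y\|_\infty-y_i)e_i$. Thus (9) is equivalent to the $d$ linear constraints
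$$(G\omega)_i-\Gamma u^\top\omega\le\min_{\rho\in\Sigma_K}\big\{(G\rho)_i+(\kappa-1)\|G\rho\|_\infty-\kappa u^\top\rho\big\},\qquad i\in[d].$$
Each right side is a linear program, and one more linear program finds $\omega$.

### 4.3 Analysis of OG

Let $E$ be the following event: for every arm, every coordinate and every $n\le T$, the mean of the first $n$ samples is within $\sqrt{2\Lambda/n}$ of its expectation. The sub-Gaussian tail bound and a union bound give $\mathbb P(E^c)\le1/T$.

**Lemma 9.** *Let $\bar b_t=z(U_t)-z(\ell)$. On $E$, we have $0\le\bar b_t\le(\max_ku_{t,k})\mathbf 1$, and every $\omega\in\Sigma_K$ satisfies*
$$r(\omega)\le\|G_t\omega+\bar b_t\|\le r(\omega)+u_t^\top\omega .$$

*Proof.* On $E$, column $k$ of $U_t$ lies between $\ell_k$ and $\ell_k+u_{t,k}\mathbf 1$. Taking row minima bounds $\bar b_t$. The second claim follows from monotonicity and the identity $G_t\omega+\bar b_t=U_t\omega-z(\ell)$. ∎

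**Theorem 10.** *For every monotone norm and every instance, OG satisfies*
$$\mathbb E\|L_T\|\le\kappa Tv+9\Gamma\sqrt{KT\Lambda}.$$
*In particular, for the $\ell^\infty$-norm,*
$$\mathbb E\|L_T\|_\infty\le\Big(2-\frac1d\Big)Tv+41\sqrt{KT\log(2dKT^2)} .$$

*Proof.* Apply (9) with $\rho=\omega^\star$ and $b=\bar b_t$. By Lemma 9, on $E$,
$$r(\omega_t)\le\kappa v+\Gamma u_t^\top\omega_t. \tag{11}$$
Since $A_t\sim\omega_t$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_tu_t^\top\omega_t=\mathbb E\sum_tu_{t,A_t}\le2K+4\sqrt{2\Lambda}\;\mathbb E\sum_k\sqrt{N_{T+1,k}}\le8\sqrt{KT\Lambda}. \tag{12}$$

Write $L_T=\sum_t(\ell\omega_t-z(\ell))+Z_T$, where $Z_T=\sum_t(\ell_{A_t}-\ell\omega_t)$. Each coordinate of $Z_T$ is a martingale whose increments conditionally lie in intervals of length one. By Hoeffding's lemma it is sub-Gaussian with variance proxy $T/4$, so
$$\mathbb E\|Z_T\|\le\mathbb E\|Z_T\|_\infty\le\sqrt{T\log(2d)/2}. \tag{13}$$
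The event $E^c$ contributes at most $1$ to $\mathbb E\sum_tr(\omega_t)$. Therefore
$$\mathbb E\|L_T\|\le\kappa Tv+8\Gamma\sqrt{KT\Lambda}+1+\sqrt{T\log(2d)/2}.$$
The last two terms sum to at most $\sqrt{KT\Lambda}$, and $\Gamma\ge1$. For the $\ell^\infty$-norm, $\Gamma=4+\frac1{d(d-1)}\le\frac92$. ∎

*Proof of Theorem 3.* For $\alpha\ge\kappa$, the upper bound is Theorem 10. For $\alpha<\kappa$, toss one coin before the first round. With probability $p=(\kappa-\alpha)/(\kappa-1)$, run the explore-then-commit algorithm of Lemma 12 in Appendix B. Otherwise run OG. Since $p+(1-p)\kappa=\alpha$, the $\alpha$-regret is at most
$$9\Gamma\sqrt{KT\Lambda}+10p\,(K\Lambda)^{1/3}T^{2/3}.$$

For the lower bound, consider instances whose arms differ only in the first coordinate. Then $v=0$, and $\|L_T\|$ is $\|e_1\|$ times the scalar regret. For unit-variance Gaussian arms with means in $[0,1]$ and $T\ge K-1$, every algorithm has expected scalar regret at least $\sqrt{(K-1)T}/27$ on some instance (Lattimore and Szepesvári, 2020, Theorem 15.2). Averaging this bound with Theorem 7 completes the proof. ∎

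**An algorithm with both guarantees.** Theorem 10 improves on the $T^{2/3}$ bound when the objectives nearly agree, that is, when $v\ll(K/T)^{1/3}$. It is weaker when $v$ is large. The learner does not need to know which case it faces.

**Theorem 11.** *Let $\kappa>1$. There is one algorithm that satisfies, on every instance,*
$$\mathbb E\|L_T\|-Tv\le\min\Big\{(\kappa-1)Tv+C\,\Gamma\sqrt{KT\Lambda},\ \ C(\Gamma+d)(K\Lambda)^{1/3}T^{2/3}\Big\},$$
*where $C$ is a universal constant.*

The algorithm and its analysis are in Appendix B.

## 5 Discussion

We determined the smallest multiple of the optimal relative loss that can be guaranteed at a square-root additive cost. It is the offset constant of the norm. Below this threshold, randomizing between OG and explore-then-commit is minimax optimal up to logarithms and constants that depend on the norm.

Our upper bounds hold for all $K$, but Theorem 7 needs $K\ge d+4$, and we do not know the threshold for fewer arms. We have also given an efficient implementation only for the $\ell^\infty$-norm and, trivially, for weighted $\ell^1$-norms. For other norms, (9) is a convex feasibility problem with infinitely many constraints, and its complexity is open.

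## A More details on the $\ell^p$-norms

We prove parts (c) and (d) of Theorem 5. Rescaling a norm does not change $\kappa$, so we use the usual $\|\cdot\|_p$. Write $\psi_p(q,s)$ for the ratio in (2). Letting $s\to\infty$ shows that $\kappa_p\ge1$.

**A scalar inequality.** Let $Y,B\ge0$ be random variables on a finite probability space. We claim that
$$\mathbb E(\mathbb EY+B)^p\le\kappa_p^p\,\mathbb E(Y+B)^p. \tag{14}$$
Fix $W=Y+B$. The left side is a convex function of $Y$ on the box $0\le Y\le W$, so it is largest at a vertex. We may thus assume that $B=W1_A$ and $Y=W1_{A^c}$ for some event $A$. Let $q=\mathbb P(A)$.

If $q=0$ or $\mathbb EY=0$, then (14) holds with constant one. Otherwise $0<q<1$. Scale so that $\mathbb E[W\mid A^c]=1$, which gives $\mathbb EY=1-q$, and put $s=\mathbb E[W^p\mid A]^{1/p}$. Minkowski's inequality on $A$ and Jensen's inequality on $A^c$ give, respectively,
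$$\mathbb E(\mathbb EY+B)^p\le q(1-q+s)^p+(1-q)^{p+1},\qquad\mathbb EW^p\ge qs^p+1-q .$$
This proves (14).

**Upper bound.** Take a configuration and any $\pi\in\Sigma_d$. Apply (14) to each coordinate of $(y_J,b_J)$ with $J\sim\pi$, and sum over the coordinates. We get
$$\sum_j\pi_j\big(\|x_\pi+b_j\|_p^p-\kappa_p^pm_j^p\big)\le0 .$$
By the minimax theorem, a single $\lambda$ satisfies $\|x_\lambda+b_j\|_p\le\kappa_pm_j$ for all $j$. Lemma 4 gives $\kappa\le\kappa_p$.

**Lower bound.** Let $q=a/d$ for an integer $0<a<d$, and let $s\ge0$. For each $A\subset[d]$ of size $a$, put $y_A=1_{A^c}$ and $b_A=s1_A$. Then $\|y_A+b_A\|_p^p=d(qs^p+1-q)$.

The coordinates of any $x\in\operatorname{conv}\{y_A\}$ have average $1-q$. For uniformly random $A$, Jensen's inequality therefore gives
$$\mathbb E\|x+b_A\|_p^p=\sum_i\big[q(x_i+s)^p+(1-q)x_i^p\big]\ge d\big[q(1-q+s)^p+(1-q)^{p+1}\big].$$
Thus $\kappa^p\ge\psi_p(a/d,s)$. Since $\psi_p$ is continuous in $q$, we get $\kappa\to\kappa_p$ as $d\to\infty$. This proves (c).

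**The Euclidean case.** Expanding the square gives
$$\psi_2(q,s)=1+\frac{2s-1}{s^2/(1-q)+1/q}.$$
By Cauchy–Schwarz, the denominator is at least $(s+1)^2$. Moreover, $(s+1)^2-3(2s-1)=(s-2)^2\ge0$. Hence $\psi_2\le4/3$, with equality at $(q,s)=(1/3,2)$.

So $\kappa=2/\sqrt3$ when $d=3$. Padding this example with zero coordinates gives the same lower bound for all $d\ge3$, which proves (d). ∎

## B An algorithm with both guarantees and its analysis

### B.1 Explore then commit

The following scheme is essentially that of Shang et al. (2020, Appendix B). We need its guarantee for a general norm. Put $\theta_n=(K\Lambda/n)^{1/3}$.

**Lemma 12.** *For each $n\le T$ there is an algorithm $\mathrm{ETC}(n)$ with $\mathbb E\|L_n\|\le nv+10n\theta_n$.*

*Proof.* Since $\|L_n\|\le n$, we may assume that $\theta_n\le1/10$. Pull each arm $\lceil\Lambda\theta_n^{-2}\rceil$ times, which takes at most $2n\theta_n$ rounds. Then draw all remaining arms from a weight $\hat\omega$ minimizing $\|\hat\ell\omega-z(\hat\ell)\|$.

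With probability at least $1-1/T$, every entry of $\hat\ell$ is within $\sqrt2\theta_n$ of its mean. The empirical objective is then uniformly within $2\sqrt2\theta_n$ of $r$, so $r(\hat\omega)\le v+4\sqrt2\theta_n$. The failure event costs at most $1$. As in (13), the random draws cost at most $\sqrt{n\Lambda}$. Each of these two costs is at most $n\theta_n$, and $2+4\sqrt2+2<10$. ∎

### B.2 The algorithm

Let $\tau=(K\Lambda/T)^{1/12}$, so that
$$T\tau^6=\sqrt{KT\Lambda},\qquad T\tau^4=T\theta_T=(K\Lambda)^{1/3}T^{2/3}.$$
If $\tau>1/3$, Theorem 11 follows from $\|L_T\|\le T$. Otherwise we use the following algorithm, with $u_t$ and $G_t$ computed as in OG.

> **Algorithm 2.**
>
> 1. Pull each arm $\lceil8\Lambda\tau^{-6}\rceil$ times. Call arm $k$ *near* if the resulting matrix $G$ has $\|Ge_k\|\le2\tau^2$, and *far* otherwise.
> 2. Pull each near arm $\lceil8\Lambda\tau^{-8}\rceil$ more times.
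> 3. At each later round $t$, with $n=T-t+1$ rounds left, compute
> $$\underline v_t=\min_{\rho\in\Sigma_K}\{\|G_t\rho\|-u_t^\top\rho\}.$$
> If $(\kappa-1)\underline v_t\ge10\theta_n$, switch to $\mathrm{ETC}(n)$ on fresh samples until the end. Otherwise play one round of OG.

Steps 1 and 2 last at most $9T\tau^6$ and $9T\tau^4$ rounds, so they fit within the horizon. After Step 1 all widths are at most $\tau^3$. After Step 2 the widths of near arms are at most $\tau^4$.

### B.3 Proof of Theorem 11

We bound the contribution of each part of the run.

*Steps 1 and 2.* On $E$, Lemma 9 shows that near arms have $r(e_k)\le2\tau^2+\tau^3\le3\tau^2$. It also shows that far arms have $r(e_k)\ge2\tau^2-\tau^3\ge\tau^2$. So on $E$ the two steps cost at most
$$9T\tau^6+3\tau^2\cdot9T\tau^4=36\sqrt{KT\Lambda}.$$

*The offset in Step 3.* We claim that on $E$,
$$\|\bar b_t\|\le v+(d+1)\tau^4. \tag{15}$$
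If $v\ge\tau^3$, this holds because $\|\bar b_t\|\le\tau^3$.

Suppose that $v<\tau^3$. For $x\ge0$ we have $\|x\|\le\sum_ix_i\|e_i\|\le d\|x\|$, and the middle expression is linear in $x$. Hence $\sum_k\omega^\star_kr(e_k)\le dv\le d\tau^3$. It follows that $\omega^\star$ puts mass at most $d\tau$ on far arms, and so $u_t^\top\omega^\star\le(d+1)\tau^4$. Now (15) follows from
$$\|\bar b_t\|\le\|G_t\omega^\star+\bar b_t\|\le v+u_t^\top\omega^\star.$$

*Rounds of OG.* Taking $b=0$ in (9) gives $\|G_t\omega_t\|\le\kappa\underline v_t+\Gamma u_t^\top\omega_t$. Since the algorithm has not switched, $\kappa\underline v_t\le10\Gamma\theta_{T-t+1}$. On $E$ we have $r(\omega_t)\le\|G_t\omega_t\|+\|\bar b_t\|$. Combining these facts with (15), and separately using (11), we obtain
$$r(\omega_t)\le v+\min\big\{(\kappa-1)v,\ 10\Gamma\theta_{T-t+1}+(d+1)\tau^4\big\}+\Gamma u_t^\top\omega_t .$$
The bounds (12) and (13) remain valid when their sums are restricted to these rounds.

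*After the switch.* Suppose that the switch occurs at round $t$, with $n$ rounds left. Let $X$ be the conditional expectation, given the past, of the norm of the relative loss accumulated over those rounds. Put $X=0$ if there is no switch.

Lemma 12 gives $X\le\min\{n,\,nv+10n\theta_n\}$. On $E$, Lemma 9 with $\omega=\omega^\star$ gives $\underline v_t\le v$. The switching rule then implies $10\theta_n\le(\kappa-1)v$. Thus, on $E$,
$$X\le nv+\min\{(\kappa-1)nv,\ 10T\tau^4\}.$$

*Summation.* Add the three parts using the triangle inequality. The cost of Steps 1 and 2, the sum of the $r(\omega_t)$ and the quantity $X$ total at most $T$ on every path. So $E^c$ contributes at most $1$.

Taking the first entry of each minimum gives
$$\mathbb E\|L_T\|\le\kappa Tv+O\big(\Gamma\sqrt{KT\Lambda}\big).$$
Taking the second entry, and using $\sum_{n\le T}\theta_n\le\frac32T\tau^4$ and $\tau^6\le\tau^4$, gives
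$$\mathbb E\|L_T\|\le Tv+O\big((\Gamma+d)T\tau^4\big).$$
The implied constants are universal, which proves the theorem. ∎
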